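# Robust Optimization over Networks with Optimal Rate and Noise Exponents via Link-Wise Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus optimization of strongly convex costs over a fixed, connected, undirected graph whose $n$ nodes can evaluate the gradients of their convex conjugates. Distributed restarting makes accelerated dual dynamics robust, but we show that it can lose acceleration when the gradients are not Lipschitz. We replace the timers by a friction that each link computes from its own momentum. The resulting time-invariant system is input-to-state stable for all gains. Under persistent disturbances of size $\delta$ on the links, time averages of the local estimates have error $O(t^{-2}+\delta)$, with no smoothness assumption. If each cost is the sum of a smooth part and a part with $\nu$-Hölder subgradients, $0\le\nu<1$, and the friction is matched to $\nu$, the error is $O(t^{-2(1+\nu)/(1-\nu)}+\delta^{1+\nu})$. On this class an explicit discretization has the same guarantee, and both exponents are optimal for black-box methods. With gains tuned to the costs and the graph, and $\nu$ fixed, the leading term of the round complexity is within a factor $O(\log n)$ of a worst-case lower bound. The algorithm uses neither $\delta$ nor a target accuracy.

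## I. Introduction

Consider $n\ge2$ agents on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ knows a cost $f_i:\mathbb R^p\to\mathbb R$, and the agents must agree on the minimizer $z^*$ of $f:=\sum_if_i$. With $\mathbf z=(z_1,\dots,z_n)$, the problem is

$$\min_{\mathbf z}\ F(\mathbf z):=\sum_{i=1}^nf_i(z_i)\quad\text{s.t.}\quad z_1=\dots=z_n. \tag{1}$$

Nesterov's ODE [2] can be applied to the dual of (1), but its vanishing damping makes it sensitive to disturbances [3]. Ochoa, Poveda, Uribe and Quijano [1] addressed this with the HARDD algorithm, which restarts bounded local timers and synchronizes them through pulses. Their Theorem 3.2 gives uniform global asymptotic stability, and a linear rate when $\nabla F$ is Lipschitz. Otherwise it bounds the error by $c_j/\tau_i$ between restarts. Since the timer $\tau_i$ is bounded and no rate is given for $c_j$, this is not a rate on the whole time axis. The robustness guarantee is semi-global and has no explicit gain. Extensions to games and learning [4]–[6] also use bounded, coordinated timers.

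Optimal communication complexities for (1) are known without disturbances, for smooth costs [7] and for nonsmooth ones [8]–[11]. The nonsmooth methods rely on a smoothing parameter, a horizon, or a step-size schedule. With inexact gradients, accelerated methods can accumulate errors [12], and the usual remedies are early stopping and regularization [13]. We ask whether one time-invariant distributed system can converge at the optimal rate, settle at the optimal noise level, and remain there.

The main contribution of this paper is such a system. Each link damps its momentum with a coefficient that fades as the link slows down. Compared with [1, Thm. 3.2]:

- Uniform asymptotic stability is strengthened to global input-to-state stability, without timers, synchronization, or differentiability of the costs.
- The bound between restarts is replaced by the bound $O(t^{-2}+\delta)$ for time averages, valid for all strongly convex costs.
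- On each Hölder class, the rate exponent is at least twice the one that HARDD can guarantee. The rate and noise exponents are both optimal.
- The graph enters the round complexity through the square root of its condition number, up to a logarithm.

Friction proportional to a power of the speed is classical. The exponent we use is Haraux's critical exponent for scalar oscillators [14]; see also [15]. Attouch, Boţ and Csetnek [16] studied such damping for centralized optimization. Maier, Castera and Ochs [17] obtained a nearly optimal rate with a damping that uses the optimal value. We borrow from this literature the Lyapunov function made of an energy and a cross term. Our concern is with persistent disturbances and with the network. A link sees only its own speed, so the dissipation is not Euclidean and the spectral gap does not control it directly. We overcome this by weighting the links with electrical flows. To the best of our knowledge, no earlier algorithm for (1) has these guarantees simultaneously.

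Section II recalls stability notions. Section III gives the dynamics and the main theorem, and Section IV the discretization and the lower bounds. Section V contains the proofs, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $|\cdot|_{\mathcal A}$ the distance to a set $\mathcal A$. The matrix $B$ is an oriented node-edge incidence matrix of $\mathcal G$, with pseudoinverse $B^\dagger$. The Laplacian $\mathcal L=BB^\top$ has smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_n$, and $\chi:=\lambda_n/\lambda_2$. Matrices act blockwise on stacked vectors. The matrix $P=BB^\dagger$ is the orthogonal projector onto $X:=\{\mathbf x\in\mathbb R^{np}:\sum_ix_i=0\}$. We write $\log_2^+:=\max\{0,\log_2\}$.

## II. Preliminaries

Consider $\dot{\mathbf p}=G(\mathbf p,\mathbf d)$ on a Euclidean space, with $G$ locally Lipschitz, $\mathbf d$ measurable, and $|\mathbf d(t)|\le\delta$. A compact set $\mathcal A$ is *input-to-state stable* (ISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy

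$$|\mathbf p(t)|_{\mathcal A}\le\beta(|\mathbf p(0)|_{\mathcal A},t)+\gamma(\delta).$$

For $\mathbf d=0$ this is uniform global asymptotic stability (UGAS). Suppose that $\mathcal A$ is globally asymptotically stable for $\mathbf d=0$. We use two facts.

**(F.1)** For each compact set of initial conditions and each $\epsilon>0$, there is $\delta>0$ such that $\limsup_t|\mathbf p(t)|_{\mathcal A}\le\epsilon$ [18, Thm. 7.12 and Lem. 7.20].

**(F.2)** If some $\gamma\in\mathcal K$ satisfies $\limsup_t|\mathbf p(t)|_{\mathcal A}\le\gamma(\delta)$ for all solutions and all $\delta$, then $\mathcal A$ is ISS [19, Thm. 1].

## III. Accelerated Dynamics with Link-Wise Friction

**Assumption 3.1.** Each $f_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex, with $\mu>0$. The graph is fixed, undirected and connected.

As in [1], [7], [10], we work with the dual problem. Define

$$\phi(\mathbf x):=\max_{\mathbf z}\{\langle\mathbf x,\mathbf z\rangle-F(\mathbf z)\},$$

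and let $h(\mathbf x)=(h_i(x_i))_i$ be the maximizer. Let $f^*:=f(z^*)$ and $\mathbf z^*:=(z^*,\dots,z^*)$. Since $0\in\sum_i\partial f_i(z^*)$, we can fix $\mathbf x^*\in X$ with $x_i^*\in\partial f_i(z^*)$. Put

$$k_i(u):=f_i(z^*+u)-f_i(z^*)-\langle x_i^*,u\rangle\ge0,$$

$$k(\mathbf z):=\sum_ik_i(z_i-z^*)=F(\mathbf z)-f^*-\langle\mathbf x^*,\mathbf z\rangle .$$

We denote by $k_i^*$ the convex conjugate of $k_i$.

**Lemma 3.1.** *The map $h=\nabla\phi$ is $1/\mu$-Lipschitz, $\phi(\mathbf x)/|\mathbf x|\to\infty$ as $|\mathbf x|\to\infty$, and $\phi^*:=\min_X\phi=-f^*$. For $\mathbf x\in X$ and $\mathbf z=h(\mathbf x)$,*

$$\phi(\mathbf x)-\phi^*=\sum_ik_i^*(x_i-x_i^*)\ge\frac\mu2|\mathbf z-\mathbf z^*|^2,\qquad\langle\mathbf x-\mathbf x^*,\mathbf z\rangle=\phi(\mathbf x)-\phi^*+k(\mathbf z). \tag{2}$$

*Proof.* The first two claims are standard for the conjugate of a finite strongly convex function. Since $\sum_ix_i=0$, direct substitution gives $\sum_ik_i^*(x_i-x_i^*)=\phi(\mathbf x)+f^*$. This sum is nonnegative and vanishes at $\mathbf x^*$. The supremum defining its $i$th term is attained at $z_i-z^*$. This gives the last identity and, by strong convexity, the inequality. ∎

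In particular, the dual level sets are bounded, so Assumption 3.2 of [1] is not needed. For explicit constants we use the following condition.

**Assumption 3.2.** There are $\nu\in[0,1)$, $L>0$, $H\ge0$ and $m\ge1$ such that, for all $i$, $z$ and $u$,

$$f_i(z+u)+f_i(z-u)-2f_i(z)\le m\,\psi(|u|),\qquad\psi(s):=\max\{Ls^2,Hs^{1+\nu}\}.$$

This holds with $m=1$ if $f_i$ is the sum of a convex function with $L/2$-Lipschitz gradient and a convex function whose subgradients are $\nu$-Hölder with constant $H/4$. The case $\nu=0$ covers Lipschitz nonsmooth terms, and $H=0$ covers smooth costs. The factor $m$ allows the constants $L,H$ used for tuning to be wrong.

### A. Dynamics with Fading Friction

Node $i$ holds a multiplier $x_i\in\mathbb R^p$, with $\mathbf x(0)\in X$; for instance, $\mathbf x(0)=0$. Link $e$ holds a momentum $y_e\in\mathbb R^p$, stored at both of its endpoints. Given $b>0$, $\theta\in(0,1]$ and reference speeds $w_e\ge0$, define

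$$\sigma_e(s):=b\min\{1,(s/w_e)^\theta\},\qquad\Gamma(\mathbf y):=\big(\sigma_e(|y_e|)\,y_e\big)_{e\in\mathcal E},$$

with $\sigma_e\equiv b$ if $w_e=0$. The dynamics are

$$\dot{\mathbf x}=B\mathbf y,\qquad\dot{\mathbf y}=-B^\top\mathbf z-\Gamma(\mathbf y)+\mathbf d,\qquad\mathbf z=h(\mathbf x). \tag{3}$$

The block of $B^\top\mathbf z$ on the link $\{i,j\}$ is $\pm(z_i-z_j)$, so neighbors exchange only their values $z_i$. The disturbance $\mathbf d$ is any measurable signal with $|\mathbf d(t)|\le\delta$, seen identically at both ends of each link. It covers errors in the values that nodes broadcast and use, including the errors in the argument of $h$ considered in [1, Sec. IV-A].

The energy and the target set are

$$E:=\phi(\mathbf x)-\phi^*+\tfrac12|\mathbf y|^2,\qquad\mathcal A:=\{(\mathbf x,\mathbf y):\mathbf x\in X,\ E=0\}.$$

The set $\mathcal A$ is compact. We measure primal accuracy by evaluating the *global* cost at the local time averages:

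$$\hat z_i(t):=\frac1t\int_t^{2t}z_i(s)\,ds,\qquad\mathcal R(t):=\frac1n\sum_{i=1}^n\big(f(\hat z_i(t))-f^*\big).$$

These averages are outputs only and are not fed back.

### B. Graph-Dependent Link Weights

Let

$$\rho_e^0:=\sum_i|B^\dagger_{ei}|.$$

This number bounds the electrical flow on $e$ for every balanced demand of norm at most one per node.

**Lemma 3.2.** *On every connected graph, $\lambda_2\sum_e(\rho_e^0)^2\le n(1+\ln n)^2$.*

The proof uses the entropy method for random walks [20]. Related estimates appear in work on the localization of electrical flows [21], [22].

### C. Main Result

Let $\eta:=(H/L)^{1/(1-\nu)}$, and consider the following tuning conditions:

**(C.1)** $\theta=\dfrac{1-\nu}{1+\nu}$.

**(C.2)** $b=\sqrt{\lambda_2/L}$.

**(C.3)** $w_e=bL\eta\rho_e$, where $\rho_e\ge\rho_e^0$.

Define

$$N:=\lambda_2\sum_e\rho_e^2,\qquad W:=\sum_ew_e^2=NL\eta^2,\qquad K:=2^{10}m^2.$$

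For $\epsilon>0$, put

$$a_\epsilon:=\frac bK\min\Big\{1,\Big(\frac\epsilon W\Big)^{\theta/2}\Big\},\qquad T_\epsilon:=\frac{5K}b\Big[1+\log_2^+\frac{E(0)}\epsilon+\frac4\theta\Big(\frac W\epsilon\Big)^{\theta/2}\Big],$$

with $a_\epsilon=b/K$ if $W=0$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds.*

- **(P.1)** *For all $b>0$, $\theta\in(0,1]$ and $w_e\ge0$, the solutions of (3) are unique and complete, and $\mathcal A$ is ISS. In particular, $\mathcal A$ is UGAS when $\mathbf d=0$.*

*If Assumption 3.2 and (C.1)–(C.3) also hold, then every solution has the following two properties.*

- **(P.2)** *For all $t\ge0$ and all $a\in(0,b/K]$,*
$$E(t)\le2e^{-at/2}E(0)+W\Big(\frac{Ka}b\Big)^{2/\theta}+\frac{4\delta^2}{a^2}. \tag{4}$$

- **(P.3)** *For every $\epsilon>0$ with $\delta\le a_\epsilon\sqrt\epsilon/2$, and all $t\ge T_\epsilon$,*
$$E(t)\le4\epsilon,\qquad\mathcal R(t)\le22\epsilon,\qquad\sum_i\psi\big(|(P\hat{\mathbf z}(t))_i|\big)\le4\epsilon .$$

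*Moreover, for each compact set of initial conditions and each $\delta_0>0$, there are $c,t_0>0$ such that the following bounds hold for all $\delta\le\delta_0$ and $t\ge t_0$.*

- **(P.4)** *Under Assumption 3.2 and (C.1)–(C.3),*
$$E(t)+\mathcal R(t)\le\begin{cases}c\,(t^{-2/\theta}+\delta^{1+\nu}),&H>0,\\ c\,(e^{-t/c}+\delta^2),&H=0.\end{cases}$$

- **(P.5)** *Under Assumption 3.1 alone, for $\theta=1$ and any $b>0$ and $w_e>0$,*
$$E(t)+\mathcal R(t)+|F(\hat{\mathbf z}(t))-f^*|+|P\hat{\mathbf z}(t)|\le c\,(t^{-2}+\delta).$$

The central estimate is (4). The parameter $a$ does not appear in the dynamics, so one trajectory obeys a whole family of exponential estimates and we may select the best one at each accuracy. A fixed friction or a fixed restart period, by contrast, fixes one time scale.

The theorem also covers the error measure of [1]. By (2) and local Lipschitz continuity, $|F(\mathbf z(t))-f^*|=O(\sqrt{E(t)})$ on bounded sets. For $\delta=0$, the unaveraged error is therefore $O(1/t)$ in the setting of (P.5). It decays exponentially when $H=0$, where (3) is the classical heavy-ball system.

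**Remark 3.1.** Any gains $b>0$ and $w_e>0$ can be written in the form (C.2)–(C.3): take $L=\lambda_2/b^2$, a small $\eta>0$, $H=L\eta^{1-\nu}$ and $\rho_e=w_e/(bL\eta)$. If Assumption 3.2 holds with exponent $\nu$ for some constants, it holds for these $L,H$ with a larger $m$. Hence the first bound of (P.4) needs only (C.1) and positive gains. Knowledge of the graph and of $L,H$ affects only the constants, which we have not optimized.

## IV. Discretization and Lower Bounds

For a step $0<\tau\le\min\{\sqrt{\mu/\lambda_n},1/b\}$ and disturbances with $|\mathbf d|\le\delta$, consider

$$\mathbf v=\mathbf y-\tau\Gamma(\mathbf y),\qquad\mathbf z=h(\mathbf x+\tau B\mathbf v),\qquad\mathbf y^+=\mathbf v-\tau B^\top\mathbf z+\tau\mathbf d,\qquad\mathbf x^+=\mathbf x+\tau B\mathbf y^+. \tag{5}$$

This is a Nesterov step preceded by a partial restart, whose depth each link chooses from its own speed. A step costs one evaluation of each $h_i$ and one communication round. Step $j$ is assigned the time $j\tau$, and $\hat{\mathbf z}(t)$ is the mean of $\mathbf z$ over the steps in $[t,2t)$.

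**Theorem 4.1.** *Under Assumptions 3.1 and 3.2 and (C.1)–(C.3), iteration (5) satisfies (P.2)–(P.4) at all times that are multiples of $\tau$.*

Take $m=1$, which forces $L\ge\mu$, together with $\rho_e=\rho_e^0$ and $\tau=\sqrt{\mu/\lambda_n}$. By Lemma 3.2, whenever $\delta\le a_\epsilon\sqrt\epsilon/2$, the bound $\mathcal R\le22\epsilon$ holds permanently after

$$O\left(\sqrt{\frac{\chi L}\mu}\Big(1+\log_2^+\frac{E(0)}\epsilon\Big)+\frac{(1+\ln n)^\theta}\theta\sqrt{\frac\chi\mu}\,H^{\frac1{1+\nu}}\Big(\frac n\epsilon\Big)^{\theta/2}\right) \tag{6}$$

rounds, with an absolute implied constant. The first term has the optimal order for smooth costs [7].

For the second term we use the following model, in the manner of [7], [8]. In a *black-box method*, each node keeps a set of vectors, initially $\{0\}$. In each round it receives its neighbors' vectors. Between rounds it may add any finite number of linear combinations of its vectors, values of $h_i$ at them, and subgradients of $f_i$ at them, the latter chosen by the oracle. Its estimate is one of its vectors. Iteration (5), started at zero and without disturbances, is such a method.

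**Proposition 4.2.**

*(a) Restarting. Let $\nu\in(0,1)$, $\theta=(1-\nu)/(1+\nu)$, $n=2$, $p=1$, and $f_1(z)=f_2(z)=\frac{|z|^{1+\nu}}{1+\nu}+\frac{z^2}2$. For every choice of its parameters, the HARDD algorithm of [1] has an undisturbed solution along which both $F(\mathbf z(t))-f^*$ and $\mathcal R(t)$ are at least $c(1+t)^{-1/\theta}$, for some $c>0$.*

*(b) Rounds. Let $\nu\in[0,1)$, $\theta=(1-\nu)/(1+\nu)$, $H>0$ and $L\ge2\mu$. Let $\mathcal G$ be a path with $n=3s$ nodes, and let $Q\ge s$. There are a dimension $p$ and costs satisfying Assumptions 3.1 and 3.2 with $m=1$ such that every estimate $\hat z$ of a black-box method after $Q$ rounds satisfies*

$$f(\hat z)-f^*\ge\frac{nH}{48}\Big(\frac{Hn^2}{2^{18}\mu Q^2}\Big)^{1/\theta}.$$

*(c) Noise. Let $\nu\in[0,1)$, $\delta>0$, $n=2$ and $p=1$. Consider a deterministic method in which the estimate $\hat z_1$ depends on $f_2$ only through values of $h_2$ reported with error at most $\delta$. On some instance with $(\mu,L,H,m)=(1,2,4,1)$, and for some admissible errors, $f(\hat z_1)-f^*\ge\delta^{1+\nu}$.*

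The costs in (a) satisfy the assumptions of both papers. On them, (P.4) gives $t^{-2/\theta}$, the square of the lower bound for HARDD.

A path has $\chi\le n^2$. Thus (b) shows that, for small $\epsilon$, the second term of (6) is necessary up to an absolute constant and the factor $(1+\ln n)^\theta/\theta$. The errors in (c) are disturbances of the form allowed in (3), so the floor $\delta^{1+\nu}$ is also optimal.

## V. Analysis

We begin with the graph estimate.

*Proof of Lemma 3.2.* For $s>0$, the matrix $M(s)=e^{-s\mathcal L}$ is symmetric and stochastic, with positive entries. For $e=\{i,j\}$, let $\omega_e(s)=\sum_l|M_{il}(s)-M_{jl}(s)|$. Since $B^\dagger=\int_0^\infty B^\top M(s)\,ds$, Minkowski's inequality gives

$$|\rho^0|\le\int_0^\infty|\omega(s)|\,ds .$$

The entropy $-\sum_{i,l}M_{il}\ln M_{il}$ takes values in $[0,n\ln n]$. Its derivative is

$$\sum_{\{i,j\}\in\mathcal E}\sum_l(M_{il}-M_{jl})(\ln M_{il}-\ln M_{jl})\ge|\omega|^2,$$

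by Pinsker's inequality applied in both directions. Hence $\int_0^\infty|\omega|^2\le n\ln n$. For $s\ge1/(2\lambda_2)$ we also have

$$|\omega(s)|^2\le n\operatorname{tr}(\mathcal Le^{-2s\mathcal L})\le n^2\lambda_2e^{-2s\lambda_2}.$$

Split the integral at $(1+\ln n)/(2\lambda_2)$ and apply Cauchy–Schwarz to the first part. This gives

$$|\rho^0|\le\sqrt{n/\lambda_2}\,\Big(\sqrt{\tfrac12\ln n\,(1+\ln n)}+e^{-1/2}\Big)\le\sqrt{n/\lambda_2}\,(1+\ln n).\qquad∎$$

### A. Proof of Theorems 3.3 and 4.1

Throughout, we write

$$\boldsymbol\xi:=B^\dagger(\mathbf x-\mathbf x^*),\qquad D:=\sum_e\sigma_e(|y_e|)|y_e|^2,\qquad\Pi:=B^\dagger B .$$

The matrix $\Pi$ is an orthogonal projector, and $\Pi\boldsymbol\xi=\boldsymbol\xi$. Along (3), $\dot{\boldsymbol\xi}=\Pi\mathbf y$, and

$$\dot E=-D+\langle\mathbf d,\mathbf y\rangle,\qquad\frac d{dt}\langle\boldsymbol\xi,\mathbf y\rangle=|\Pi\mathbf y|^2-\langle\mathbf x-\mathbf x^*,\mathbf z\rangle-\langle\boldsymbol\xi,\Gamma(\mathbf y)\rangle+\langle\boldsymbol\xi,\mathbf d\rangle. \tag{7}$$

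**Step 1: Input-to-State Stability.**

The maps $h$ and $\Gamma$ are globally Lipschitz, and $\dot{\mathbf x}\in X$. Hence solutions are unique and complete.

For $\mathbf d=0$, the energy has compact sublevel sets and $\dot E=-D$, which vanishes only at $\mathbf y=0$. A solution with $\mathbf y\equiv0$ has $B^\top h(\mathbf x)=0$, so it lies in $\mathcal A$. By LaSalle's principle, $\mathcal A$ is globally asymptotically stable.

For general $\mathbf d$, write $-\Gamma(\mathbf y)+\mathbf d=-b\mathbf y+\mathbf d'$. Then $|\mathbf d'|\le\delta':=\delta+b|w|$. The function

$$Y:=2E+b\langle\boldsymbol\xi,\mathbf y\rangle+\tfrac{b^2}2|\boldsymbol\xi|^2=2(\phi-\phi^*)+\tfrac12|\mathbf y|^2+\tfrac12|b\boldsymbol\xi+\mathbf y|^2$$

is radially unbounded. By (7) and (2),

$$\dot Y\le-b(\phi-\phi^*)-b|\mathbf y|^2+\delta'(2|\mathbf y|+b|\boldsymbol\xi|).$$

Since $\phi$ is superlinear, the right side is at most $-1$ outside a compact set that depends only on $\delta$. Therefore solutions from a compact set are uniformly bounded. Moreover, every solution enters and remains in a compact set that depends only on $\delta$.

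It follows that the supremum of $\limsup_t|(\mathbf x,\mathbf y)|_{\mathcal A}$ over all solutions is a finite nondecreasing function of $\delta$. Applying (F.1) to the compact set obtained for $\delta=1$ shows that this function tends to zero with $\delta$. It is thus bounded by a class $\mathcal K$ function, and (F.2) proves (P.1).

**Step 2: Link-Wise Friction at Every Scale.**

In Steps 2–6 we assume Assumption 3.2 and (C.1)–(C.3). Define

$$\Phi(s):=\sup_{u\ge0}\{su-m\psi(u)\},\qquad\operatorname{size}(\mathbf g):=\sum_i\Phi(|g_i|),\qquad E_a:=W(Ka/b)^{2/\theta}.$$

Since $k_i\ge0$, Assumption 3.2 gives

$$k_i(u+u')\le2k_i(u)+m\psi(|u'|). \tag{8}$$

Taking $u=0$ and conjugating, we obtain from (2) that

$$\operatorname{size}(\mathbf x-\mathbf x^*)\le E. \tag{9}$$

**Lemma 5.1.** *Let $0<a\le b/K$, $S\ge E_a$, and $\operatorname{size}(\mathbf g)\le S$. Then, for $\boldsymbol\zeta=B^\dagger\mathbf g$ and every $\mathbf y$,*

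$$a|\boldsymbol\zeta|\le\frac{\sqrt S}{256},\qquad a|\langle\boldsymbol\zeta,\Gamma(\mathbf y)\rangle|\le\frac D8+\frac{aS}8,\qquad3a|\mathbf y|^2\le\frac D8+\frac{aS}{16}. \tag{10}$$

*Proof.* Let $s_0=2mL\eta$ and $r=1+1/\nu=2/(1-\theta)$, with $r=\infty$ if $\nu=0$. For $s\ge s_0$, the choice $u=s/(2mL)$ gives $\Phi(s)\ge s^2/(4mL)$. For $s<s_0$ and $\nu>0$, the choice $u=\eta(s/s_0)^{1/\nu}$ gives $\Phi(s)\ge L\eta^2(s/s_0)^r$.

Write $\mathbf g=\mathbf g'+\mathbf g''$, where $\mathbf g''$ keeps the blocks of norm at least $s_0$. Let $\boldsymbol\zeta'=B^\dagger\mathbf g'$ and $\boldsymbol\zeta''=B^\dagger\mathbf g''$. Then $|\mathbf g''|^2\le4mLS$, so

$$|\boldsymbol\zeta''|^2\le4mS/b^2. \tag{11}$$

If $H=0$, then $\boldsymbol\zeta'=0$, and the estimates for $\boldsymbol\zeta'$ below are not needed. If $H>0$, then

$$\|\mathbf g'\|_r\le s_0\big(S/(L\eta^2)\big)^{1/r},$$

where the $\ell^r$ norm is taken over the Euclidean norms of the blocks.

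Equip the links with the probability measure $\pi_e=w_e^2/W=\lambda_2\rho_e^2/N$, and consider the map $\mathbf g\mapsto((B^\dagger\mathbf g)_e/\rho_e)_e$. It has norm at most $1$ from $\ell^\infty$ to $L^\infty(\pi)$, by (C.3). It has norm at most $N^{-1/2}$ from $\ell^2$ to $L^2(\pi)$. The Riesz–Thorin theorem, in its vector-valued form [23, Ch. 5], bounds its norm from $\ell^r$ to $L^r(\pi)$ by $N^{-1/r}$. Consequently,

$$A:=\big\|(a\zeta'_e/w_e)_e\big\|_{L^r(\pi)}\le\frac{2ma}b\Big(\frac SW\Big)^{\frac{1-\theta}2}\le\frac{2m}K\Big(\frac SW\Big)^{\frac12}. \tag{12}$$

The last inequality uses $S\ge E_a$. Since $r\ge2+\theta$, the number $A$ also bounds the $L^2(\pi)$ and $L^{2+\theta}(\pi)$ norms.

In particular, $a|\boldsymbol\zeta'|\le\sqrt WA\le2m\sqrt S/K$. Together with (11), this gives $a|\boldsymbol\zeta|\le4m\sqrt S/K$, which proves the first inequality of (10).

Next, for all $s,c\ge0$,

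$$a\sigma_e(s)\,s\,c\le\tfrac1{16}\sigma_e(s)s^2+16a^2c^2\sigma_e(16ac).$$

Indeed, the first term on the right suffices if $s\ge16ac$, and the second suffices otherwise, because $\sigma_e$ is nondecreasing. Apply this with $s=|y_e|$ and sum over the links, once with $c=|\zeta''_e|$ and once with $c=|\zeta'_e|$. In the first case, the second terms add up to at most

$$16a^2b|\boldsymbol\zeta''|^2\le64\,m\,aS/K\le aS/16 .$$

In the second case, use the first bound of (12) for one factor $A$ and the second bound for $A^{1+\theta}$. The second terms then add up to at most

$$16^{1+\theta}bWA^{2+\theta}\le2m\,aS\,(32m/K)^{1+\theta}\le aS/16 .$$

This proves the second inequality of (10).

Finally, links with $\sigma_e(|y_e|)\ge24a$ contribute at most $D/8$ to $3a|\mathbf y|^2$. Since $24a<b$, all other links satisfy $|y_e|\le w_e(24a/b)^{1/\theta}$. They contribute at most $3aE_a(24/K)^{2/\theta}\le aS/16$. ∎

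**Step 3: Two Balance Inequalities.**

We treat the flow and the iteration together. For (5), let $\Delta q:=(q^+-q)/\tau$. For (3), let $\Delta$ be the time derivative, set $\tau=0$, and read $q^+$ as $q$. We claim that in both cases

$$\Delta E\le-\tfrac12D+\delta|\mathbf y^+|, \tag{13}$$

$$\Delta\langle\boldsymbol\xi,\mathbf y\rangle\le-E^+-k(\mathbf z)+\tfrac12|\mathbf y|^2+|\mathbf y^+|^2+|\langle\boldsymbol\xi,\Gamma(\mathbf y)\rangle|+\delta|\boldsymbol\xi|+\tau\delta|\mathbf y^+|. \tag{14}$$

For the flow, this follows from (7) and (2).

For the iteration, put $\tilde{\mathbf x}=\mathbf x+\tau B\mathbf v$, so that $\phi(\tilde{\mathbf x})=\langle\tilde{\mathbf x},\mathbf z\rangle-F(\mathbf z)$ and $\mathbf x^+=\tilde{\mathbf x}+\tau B(\mathbf y^+-\mathbf v)$. The descent lemma and $\tau^2\lambda_n\le\mu$ give

$$\begin{aligned}\phi(\mathbf x^+)+F(\mathbf z)&\le\langle\mathbf x,\mathbf z\rangle+\tau\langle B^\top\mathbf z,\mathbf y^+\rangle+\tfrac12|\mathbf y^+-\mathbf v|^2\\&=\langle\mathbf x,\mathbf z\rangle+\tfrac12|\mathbf v|^2-\tfrac12|\mathbf y^+|^2+\tau\langle\mathbf d,\mathbf y^+\rangle.\end{aligned} \tag{15}$$

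Since $\tau\sigma_e\le1$, we have $|\mathbf v|^2\le|\mathbf y|^2-\tau D$. Also $\langle\mathbf x,\mathbf z\rangle-F(\mathbf z)\le\phi(\mathbf x)$. These two facts and (15) prove (13).

Subtracting $\langle\mathbf x^*,\mathbf z\rangle$ from (15) instead gives

$$E^++k(\mathbf z)\le\langle\boldsymbol\xi,B^\top\mathbf z\rangle+\tfrac12|\mathbf y|^2+\tau\delta|\mathbf y^+| .$$

Now (14) follows from the identities

$$B^\top\mathbf z=-\Delta\mathbf y-\Gamma(\mathbf y)+\mathbf d,\qquad\Delta\langle\boldsymbol\xi,\mathbf y\rangle=\langle\boldsymbol\xi,\Delta\mathbf y\rangle+|\Pi\mathbf y^+|^2, \tag{16}$$

which hold for the flow as well.

**Step 4: A Family of Lyapunov Functions.**

Fix $a\in(0,b/K]$, and define

$$V:=(1+a\tau)E+a\langle\boldsymbol\xi,\mathbf y\rangle-2a\tau|\mathbf y|^2,\qquad S:=\max\{E,E_a\}.$$

By (9), Lemma 5.1 applies with $\boldsymbol\zeta=\boldsymbol\xi$. Since $a\tau\le1/K$,

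$$|V-E|\le\frac{\sqrt2\,S}{256}+\frac{3S}K\le\frac S8. \tag{17}$$

Combining (13) and (14) gives

$$\Delta V\le-\frac D2-a\big(E+k(\mathbf z)\big)+\frac{5a}2|\mathbf y|^2+a|\langle\boldsymbol\xi,\Gamma(\mathbf y)\rangle|+a\delta|\boldsymbol\xi|+\big(2\delta|\mathbf y^+|-a|\mathbf y^+|^2\big).$$

The last bracket is at most $\delta^2/a$. By (10), $a\delta|\boldsymbol\xi|\le\delta^2/a+2^{-18}aS$. The other two inequalities of (10) now yield

$$\Delta V\le-\frac D4-a\big(E+k(\mathbf z)\big)+\frac{aS}4+\frac{2\delta^2}a. \tag{18}$$

Since $S\le E+E_a$, (17) implies $(7E-E_a)/8\le V\le(9E+E_a)/8$. Therefore

$$\Delta V\le-\tfrac23aV+\tfrac13aE_a+2\delta^2/a .$$

Integrating or iterating this inequality gives

$$V(t)\le e^{-2at/3}\,\frac{9E(0)+E_a}8+\frac{E_a}2+\frac{3\delta^2}{a^2}.$$

Finally, $E\le(8V+E_a)/7$, which proves (P.2).

**Step 5: Time to Reach a Given Energy.**

Suppose $\delta\le a_\epsilon\sqrt\epsilon/2$. Let $\epsilon'\ge\epsilon$ and $a=a_{\epsilon'}$. Then $E_a\le\epsilon'$ and $4\delta^2/a^2\le\epsilon'$.

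The system is time-invariant, so (4) can be applied from any starting time. If $E\le8\epsilon'$ at some time, then $E\le4\epsilon'$ permanently after a further time $2\ln8/a$. This delay is at most $5/a$, even after rounding up to a multiple of $\tau$.

Let $J\ge0$ be the least integer with $E(0)\le8\cdot2^J\epsilon$, so that $J\le\log_2^+(E(0)/\epsilon)$. Apply the previous observation with $\epsilon'=2^J\epsilon,\dots,2\epsilon,\epsilon$. The total delay is at most

$$\frac{5K}b\sum_{j=0}^J\Big[1+\Big(\frac W{2^j\epsilon}\Big)^{\theta/2}\Big]\le T_\epsilon,$$

because $1-2^{-\theta/2}\ge\theta/4$. Hence $E(t)\le4\epsilon$ for all $t\ge T_\epsilon$.

**Step 6: Bounds for the Primal Estimates.**

Let $t\ge T_\epsilon$ and $a=a_\epsilon$, so that $at\ge5$. Write $\operatorname{avg}$ for the mean over $[t,2t)$. From time $t$ on we have $S\le4\epsilon$, so (17) gives $V(t)-V(2t)\le5\epsilon$. Averaging (18) yields

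$$\operatorname{avg}\big(D/4+ak(\mathbf z)\big)\le5\epsilon/t+a\epsilon+a\epsilon/2\le3a\epsilon .$$

Thus $\operatorname{avg}D\le12a\epsilon$ and, by convexity, $k(\hat{\mathbf z})\le3\epsilon$.

Let $\mathbf u=P\hat{\mathbf z}$. Take any $\mathbf g$ with $\operatorname{size}(\mathbf g)\le\epsilon$, and put $\boldsymbol\zeta=B^\dagger\mathbf g$. By (16) and Lemma 5.1 with $S=\epsilon$,

$$\langle\mathbf g,\mathbf u\rangle=\langle\boldsymbol\zeta,B^\top\hat{\mathbf z}\rangle\le|\boldsymbol\zeta|\Big(\frac{2\sqrt{8\epsilon}}t+\delta\Big)+\frac{\operatorname{avg}D}{8a}+\frac\epsilon8\le2\epsilon. \tag{19}$$

Let $U=\sum_im\psi(|u_i|)$. Choose $g_i=m\psi(|u_i|)u_i/|u_i|^2$, with $g_i=0$ if $u_i=0$. Then $\langle\mathbf g,\mathbf u\rangle=U$. Convexity of $\psi$ and $\psi(0)=0$ give $\Phi(m\psi(s)/s)\le m\psi(s)$, so $\operatorname{size}(\mathbf g)\le U$.

For $c\in[0,1]$ we have $\psi(cs)\ge c^2\psi(s)$, and hence $\Phi(cs)\le c^2\Phi(s)$. If $U>\epsilon$, we may therefore apply (19) to $\sqrt{\epsilon/U}\,\mathbf g$, which gives $\sqrt{\epsilon U}\le2\epsilon$. In all cases, $U\le4\epsilon$.

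Finally, $f(z)-f^*=\sum_jk_j(z-z^*)$ for every $z$, and $\psi(s+s')\le2\psi(s)+2\psi(s')$. Using (8),

$$\mathcal R\le\frac1n\sum_{i,j}\Big(2k_j(\hat z_j-z^*)+m\psi(|u_i-u_j|)\Big)\le2k(\hat{\mathbf z})+4U\le22\epsilon .$$

This completes the proof of (P.3).

**Step 7: Rates, and Removal of Assumption 3.2.**

Let $E_0>0$ bound the initial energies.

If $H>0$, take $\epsilon=C(t^{-2/\theta}+\delta^{1+\nu})$. Note that $2/(1+\theta)=1+\nu$, and that $\log_2^+s$ is bounded by a multiple of $s^{\theta/2}$. For large $C$, both hypotheses of (P.3) therefore hold whenever $\delta\le\delta_0$ and $t\ge10K/b$.

If $H=0$, take $\epsilon=(2K\delta/b)^2+2^{1-bt/(5K)}E_0$ for $t\ge5K/b$. This proves (P.4) and completes the proof of Theorem 4.1.

For (P.5), Step 1 provides an open ball that contains $z^*$ and every $z_i(t)$, for all the initial conditions and disturbances under consideration. The convex functions $q_i=f_i-\frac\mu2|\cdot|^2$ have a common Lipschitz constant $\Lambda$ on its closure $\mathbb B$. Define

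$$\tilde f_i(z):=\frac\mu2|z|^2+\min_{z'\in\mathbb B}\{q_i(z')+\Lambda|z-z'|\}.$$

Each $\tilde f_i$ is $\mu$-strongly convex and agrees with $f_i$ on $\mathbb B$. Its second differences are at most $\mu|u|^2+2\Lambda|u|$. By Remark 3.1, the modified problem satisfies Assumption 3.2 and (C.1)–(C.3) with $\nu=0$, $H>0$ and some $m$.

The two problems have the same subgradients in the open ball. Hence they have the same $z^*$ and $f^*$, and the same $h$ and $\phi$ along our solutions. The averages $\hat z_i$ also lie in the ball. Thus (P.3) applies with $\epsilon=C(t^{-2}+\delta)$.

Since $\psi(s)\ge Hs$, we also obtain $|P\hat{\mathbf z}|\le4\epsilon/H$. The identity $F(\hat{\mathbf z})-f^*=k(\hat{\mathbf z})+\langle\mathbf x^*,P\hat{\mathbf z}\rangle$, together with $0\le k(\hat{\mathbf z})\le3\epsilon$, completes the proof. ∎

### B. Proof of Proposition 4.2

Let $q=1+\nu$. In a Euclidean space, concavity and subadditivity of $s\mapsto s^{q/2}$ give

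$$|z+u|^q+|z-u|^q-2|z|^q\le2|u|^q. \tag{20}$$

This verifies Assumption 3.2 for the costs in (a) and (c).

**(a)** Start the two HARDD timers at the same value, and denote their common value during flows by $s\in[T_r,T_r+\Delta T]$. Take the HARDD states to be $(\alpha,-\alpha)$ and $(\beta,-\beta)$. Equations (6) and (10) of [1] become

$$\dot\alpha=2(\beta-\alpha)/s,\qquad\dot\beta=-4\gamma s\,z_1,\qquad z_2=-z_1,$$

where $\gamma$ is the gain of [1] and, for $\alpha>0$, $z_1^\nu+z_1=2\alpha$. A completed restart either leaves $(\alpha,\beta)$ unchanged or sets $\alpha=\beta$.

For $0<\alpha\le1$, we have $\alpha^{1/\nu}\le z_1\le(2\alpha)^{1/\nu}$. Start from $\alpha=\beta=\alpha_0\le1$, with $\alpha_0$ so small that

$$8\gamma(T_r+\Delta T)^2(2\alpha)^{1/\nu}<\alpha\qquad\text{for all }\alpha\in(0,\alpha_0].$$

Consider the region $0<\beta\le\alpha\le2\beta$, in which $\alpha$ does not increase. On the boundary $\alpha=\beta$, we have $\dot\alpha-\dot\beta>0$. On the boundary $\alpha=2\beta$, we have $\dot\alpha-2\dot\beta=-\alpha/s+8\gamma sz_1<0$. Restarts preserve the region.

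Within the region, $\dot\beta\ge-C\beta^{1/\nu}$. Hence the solution never leaves it, and $\beta(t)\ge c(1+t)^{-\nu/(1-\nu)}$. It follows that $z_1(t)\ge c'(1+t)^{-1/(1-\nu)}$, and $\hat z_1(t)$ satisfies the same bound with a smaller constant. Since $f^*=0$ and $f(z)\ge|z|^q$, the claim follows.

**(b)** We adapt the chain construction of [7], [8]. Let $\ell=2+\lfloor Q/s\rfloor\le9Q/n$ and $p=64\ell-1$. Define $\zeta>0$ by $\zeta^{1-\nu}=H/(3072\mu\ell^2)$.

For $z\in\mathbb R^p$, set $z^{(0)}=\zeta\sqrt\ell$ and $z^{(p+1)}=0$, and let $\omega_j=z^{(j)}-z^{(j-1)}$ for $1\le j\le p+1$. Every node has the cost $\frac\mu2|z|^2$. The first $s$ nodes and the last $s$ nodes add to it, respectively,

$$\frac H8\Big(\sum_{j\text{ odd}}\omega_j^2\Big)^{q/2}\qquad\text{and}\qquad\frac H8\Big(\sum_{j\text{ even}}\omega_j^2\Big)^{q/2}.$$

The linear parts of the two difference maps have norm at most $\sqrt2$. By (20), all second differences are at most $\mu|u|^2+\frac H2|u|^q\le\psi(|u|)$. Where an added term vanishes, the oracle uses the subgradient zero for it.

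Suppose a node's vectors are supported on the first $j$ coordinates. Its subgradients and its values of $h_i$ can involve coordinate $j+1$ only if $\omega_{j+1}$ occurs in its cost. In that case $\omega_{j+2}$ does not occur, so they cannot involve any later coordinate. For $h_i$, this holds because setting the later coordinates to zero does not decrease the objective, whose maximizer is unique.

Each new coordinate after the first therefore requires information to cross the middle $s$ nodes. After $Q$ rounds, every estimate has $\hat z^{(\ell)}=0$. Cauchy–Schwarz gives $\sum_{j\le\ell}\omega_j^2\ge\zeta^2$, so $f(\hat z)/n\ge H\zeta^q/24$.

On the other hand, the vector that interpolates linearly between $z^{(0)}$ and $z^{(p+1)}$ has $\sum_j\omega_j^2=\zeta^2/64$ and $|z|^2\le64\ell^2\zeta^2$. Hence

$$f^*/n\le32\mu\ell^2\zeta^2+H\zeta^q/96=H\zeta^q/48 .$$

Subtracting, and using $3072\cdot81<2^{18}$, proves the claim.

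**(c)** Take $f_1(z)=z^2/2$ and $f_2^\pm(z)=g(z\mp\delta)$, where $g(z)=z^2/2+|z|^q$. The maps $h_2^\pm$ differ from the corresponding map for $g$ by the constants $\pm\delta$. With errors $\mp\delta$, the two instances give identical observations, and hence the same $\hat z_1$.

By symmetry, we may assume $\hat z_1\le0$. On the instance $f_2^+$, we then have $f(\hat z_1)\ge g(\delta)=\delta^2/2+\delta^q$, while $f^*\le f(\delta)=\delta^2/2$. ∎

## VI. Conclusions

For strongly convex costs, a friction computed separately on each link makes the dual dynamics of consensus optimization input-to-state stable. When matched to the Hölder exponent of the costs, it also attains the optimal rate and noise exponents, without timers or knowledge of the noise level. These rate and noise bounds carry over to an explicit iteration with one communication round per step.

The method still needs conjugate gradients and a fixed undirected graph, and its optimal primal bounds concern time averages. We have not determined whether the logarithm of $n$ in (6) can be removed, or whether a local friction law can adapt to an unknown Hölder exponent.
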